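# Least Systematic Error of a Measured Asymmetry in the Presence of Background

Claude

*Autonomous unpublished manuscript*

**Abstract**

The counting asymmetry $\xi$ is known to be unbiased without background, while its background-subtracted version has a bias inversely proportional to the number of events. An explicit random variable $\hat\eta$ is constructed which reduces to $\xi$ without background. Exact formulas are derived for its expected value and variance. It attains the Cramér–Rao bound asymptotically, and its bias decreases exponentially with an exponent which cannot be improved for all backgrounds at once. When an upper bound on the background is known, the least possible bias is found exactly for every observed number of events. It is compatible with the Cramér–Rao variance if the bound on the background to signal ratio is below a threshold of about 0.30, and incompatible above it. The sharp exponent is also found for estimators which must keep a moderate variance when the assumed bound fails.

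## 1 Introduction

Spin asymmetries are a basic source of information on the spin dependence of particle interactions. The detector efficiency, which is hard to describe, cancels in a ratio of counting rates taken in a small kinematic bin. But a small bin contains few events, and the bias of a single-bin estimate does not decrease when many bins are averaged. It is therefore important to know how small this systematic error can be made.

Consider one bin. Let $p,n$ be the numbers of events for two opposite polarizations, and let $m,k$ be the corresponding numbers in a background measurement. They are independent Poisson variables with expected values $x,y,z,t$. We put

$$A=p+n,\quad B=m+k,\quad N=A+B,$$

$$a=x+y,\quad b=z+t,\quad \lambda=a+b,\quad Q=\frac ba,\quad v=\frac{a-b}{\lambda}=\frac{1-Q}{1+Q}.$$

The physical region is $x\ge z\ge0$, $y\ge t\ge0$, $a>b$. The physical asymmetry is

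$$C=\frac{x-y-z+t}{a-b},\qquad |C|\le1 .$$

For given $N$ the counts are multinomial with probabilities $(x,y,z,t)/\lambda$, which do not contain the detector efficiency. We write $\langle\cdot\rangle$ for the Poisson expectation and $\langle\cdot\rangle_N$ for the expectation at given $N$.

Manayenkov [1] proved that for $b=0$ the variable $\xi=(p-n)/(p+n)$, conditioned on $p+n>0$, has expected value $C$ and a finite variance. For $b>0$ he studied $\eta=(p-n-m+k)/(A-B)$ and found that it has, in general, a bias of order $1/\lambda$.

Later methods for asymmetries with background [2, 3] treat more general experimental conditions, but do not determine the least bias at finite statistics. General bias corrections, such as [4], remove the leading power of $1/N$. The reciprocal of a positive Gaussian mean has an unbiased estimator, the Mills ratio [5]. Andrews and Armstrong [6] used it to estimate a ratio, but the variance is infinite. Unbiased estimators of a reciprocal mean also exist when an unbounded random number of observations may be requested [7], which is not possible for a recorded data set.

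Two problems thus remain. The first is to extend the exact formula of [1] to nonzero background. The second is to find the least bias which any treatment of the four counts can have. In Section 2 we construct $\hat\eta$ with

$$\langle\hat\eta\rangle=C\,\langle \operatorname{sgn}(A-B)\rangle ,$$

and in Section 3 we prove that its bias exponent is optimal. Sections 4 and 5 solve the second problem when a bound $Q\le Q_0$ is known.

Several ideas come from earlier work. The weight in Section 2 is a discrete, symmetrized analogue of the Mills ratio of [5, 6]. The link between least bias and polynomial approximation is classical [8], and the Chebyshev approximation of a reciprocal was recently used by Ali [9] for Poisson mixtures. Complex analysis is applied to bias–variance problems in [10]. The tools of Section 5 are those of weighted potential theory [11] and the classical hodograph method. To our knowledge, Results 1–4 below are new.

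## 2 Expected value and variance of corrected asymmetry

For integers $A,B\ge0$ define

$$h(A,B)=\int_0^1(1-s)^{|A-B|}(1-s^2)^{\min(A,B)}\,ds ,$$

$$\hat\eta=(p-n)\,h(A-1,B)-(m-k)\,h(A,B-1). \tag{1}$$

A term with a negative argument has a zero coefficient and is omitted. Since $0<h\le1$, we have $|\hat\eta|\le N$. If $B=0$ and $A>0$, then $h(A-1,0)=1/A$ and $\hat\eta=\xi$.

The weight obeys

$$A\,h(A-1,B)-B\,h(A,B-1)=\operatorname{sgn}(A-B). \tag{2}$$

Indeed, for $A>B$ the left side is $-\int_0^1\frac{d}{ds}[(1-s)^A(1+s)^B]\,ds=1$. The other cases follow from $h(A,B)=h(B,A)$.

Apply the Poisson identity $\langle pF(p-1)\rangle=x\langle F(p)\rangle$ and its analogues to (1) and (2). This gives

$$\langle\hat\eta\rangle=(x-y-z+t)\langle h\rangle,\qquad \langle\operatorname{sgn}(A-B)\rangle=(a-b)\langle h\rangle .$$

Hence

$$\langle\hat\eta\rangle=C\langle\operatorname{sgn}(A-B)\rangle,\qquad \langle\hat\eta\rangle_N=C\langle\operatorname{sgn}(A-B)\rangle_N . \tag{3}$$

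The second formula follows from the first on multiplying by $e^\lambda$ and comparing powers of $\lambda$ at fixed ratios $x:y:z:t$. For $b=0$, division of the first formula by the probability $1-e^{-a}$ of $A>0$ gives the theorem of [1].

For $0<Q<1$ the indicator of $B\ge A$ does not exceed $Q^{(A-B)/2}$. Taking the expected value of this power, we obtain

$$|\langle\hat\eta\rangle-C|\le2|C|\,e^{-(\sqrt a-\sqrt b)^2},\qquad |\langle\hat\eta\rangle_N-C|\le2|C|\,(1-v^2)^{N/2}. \tag{4}$$

These bounds extend to $Q=0$ by continuity.

For given $A,B$, the differences $p-n$ and $m-k$ are independent. The first has mean $A(x-y)/a$ and second moment $A+A(A-1)(x-y)^2/a^2$, and similarly for the second. Squaring (1) and using the Poisson identity again, we find

$$\delta\hat\eta^2=\lambda\langle h(A,B)^2\rangle+\big\langle[(x-y)h(A+1,B)-(z-t)h(A,B+1)]^2\big\rangle-\langle\hat\eta\rangle^2 . \tag{5}$$

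The variance is finite because $h\le1$.

The Cramér–Rao bound for $C$ in the multinomial model is $\sigma^2/N$, where

$$\sigma^2=\frac{(1-C)^2(x+z)+(1+C)^2(y+t)}{\lambda v^2}.$$

By an estimator $\tau_N$ we mean any real function of the four counts with sum $N$. We call a sequence of estimators *efficient at $v$* if $N\langle(\tau_N-C)^2\rangle_N-\sigma^2\to0$, uniformly over the physical parameters with this $v$.

Let us check this property for $\hat\eta$. From $1-js^2\le(1-s^2)^j\le1$ we get

$$0\le\frac1{|A-B|+1}-h(A,B)\le\frac{2\min(A,B)}{(|A-B|+1)^3}.$$

Put $D=A-B$ and $Z=(1-C)(p-m)-(1+C)(n-k)$. On the event $D\ge Nv/2$, both weights in (1) equal $1/D+O(N^{-2})$. There

$$\hat\eta-C=\frac ZD+O(N^{-1})=\frac Z{Nv}+\frac{Z(Nv-D)}{NvD}+O(N^{-1}).$$

Both $Z$ and $D-Nv$ are sums of $N$ independent bounded variables with zero mean, so their fourth moments are $O(N^2)$. The event $D<Nv/2$ has exponentially small probability, and $|\hat\eta|\le N$. Therefore $\hat\eta-C-Z/(Nv)$ has mean square $O(N^{-2})$. Since $\langle Z^2\rangle_N=Nv^2\sigma^2$, we have proved the following.

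**Result 1.** *The variable (1) has the exact expected value (3), the bias bounds (4) and the finite variance (5). It is efficient at every $v\in(0,1]$.*

## 3 Lower limits for arbitrary background

For a sequence of estimators put

$$\Delta_N(v)=\sup|\langle\tau_N\rangle_N-C|,\qquad S_N(v)=\sup\langle\tau_N^2\rangle_N ,$$

where the suprema are over the physical parameters with given $v$. We call the sequence *stable* if $S_N(v)\le e^{o(N)}$ for each $v\in(0,1)$. This is much weaker than efficiency at all $v$.

Give the four kinds of events $p,n,m,k$ the probabilities

$$\tfrac14(1+w)(1+\delta),\quad \tfrac14(1+w)(1-\delta),\quad \tfrac14(1-w)(1-\delta),\quad \tfrac14(1-w)(1+\delta), \tag{6}$$

where $0<\delta<1$. For $\delta\le w\le1$ they are physical, with $v=w$ and $C=\delta/w$. The expected value of $\tau_N$ is a polynomial $F_N(w)$ of degree at most $N$, which we consider for complex $w$.

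Let $P_w$ be the multinomial weights corresponding to (6). For $0<r<1$ we have $\sum|P_w|^2/P_r=\Psi_r(w)^N$, where

$$\Psi_r(w)=\frac{|1+w|^2}{2(1+r)}+\frac{|1-w|^2}{2(1-r)}=1+\frac{|w-r|^2}{1-r^2}.$$

Put $G_N(w)=1-wF_N(w)/\delta$. For $\delta\le v\le1$ and $\delta\le r<1$,

$$G_N(0)=1,\qquad |G_N(v)|\le\frac{\Delta_N(v)}\delta,\qquad |G_N(w)|\le1+\frac{|w|}\delta S_N(r)^{1/2}\Psi_r(w)^{N/2}, \tag{7}$$

the last bound being the Cauchy–Schwarz inequality. We also note that

$$\tfrac12\ln\Psi_r(w)\ge\Phi(w):=\ln\frac{|1+w|+|1-w|}2 . \tag{8}$$

Equality holds at $r=(|1+w|-|1-w|)/(|1+w|+|1-w|)$, or in the limit if this is an endpoint. So for $\operatorname{Re}w\ge0$ the infimum of the left side over $0<r<1$ is $\Phi(w)$.

We use two standard theorems [12, Chapter 3].

* If subharmonic functions $u_N$ are locally uniformly bounded above, the upper semicontinuous regularization of $\limsup u_N$ is subharmonic and equals $\limsup u_N$ outside a polar set. A polar set meets the real axis in a set of zero length.
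* Let a subharmonic function be bounded above in a domain with nonpolar boundary. If its upper limit is nonpositive at all boundary points outside a polar set, then it is nonpositive. We refer to this as the maximum principle.

Take a stable sequence, or any subsequence of it, and put $\delta=1/N$. By (7), the first theorem applies to $N^{-1}\ln|G_N|$. It gives a subharmonic function $u$ in the plane with $u\le\frac12\ln\Psi_r$ for all $r\in(0,1)$. Consequently

$$u(0)\ge0,\qquad u(w)\le\tfrac12|w|^2\ \text{ for all } w,\qquad u(w)\le\Phi(w)\ \text{ for }\operatorname{Re}w\ge0, \tag{9}$$

$$u(v)\le\limsup N^{-1}\ln\Delta_N(v)\quad\text{for }v\in(0,1)\text{ outside a polar set}. \tag{10}$$

**Lemma.** *Let a subharmonic function $u$ obey (9). Let $H$ be harmonic in a domain containing a disc $|w-\epsilon|<\epsilon$, with $H=O(|w|^2)$ in that disc. If $u\le H$ in the domain, then $u=H$ there.*

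*Proof.* Otherwise $H-u$ is superharmonic and strictly positive. Comparison with a logarithm in an annulus gives $H-u\ge c_1(\epsilon-|w-\epsilon|)$ in the disc, with $c_1>0$ (Hopf's lemma). Thus $u\le-c_2|w|$, with $c_2>0$, for small $w$ with $|\arg w|\le\pi/4$. As $u\le|w|^2/2$ elsewhere, the mean of $u$ over a small circle about the origin is negative. This contradicts $u(0)\ge0$. ∎

Suppose that a stable sequence has an exponent at least as good as (4) for every background:

$$\limsup N^{-1}\ln\Delta_N(v)\le\tfrac12\ln(1-v^2)\quad\text{for all }v\in(0,1). \tag{11}$$

Take $H=\frac12\ln|1-w^2|$. On the imaginary axis $H=\Phi\ge u$. On $(0,1)$ we have $H\ge u$ outside a polar set, by (10).

In the right half-plane cut along $(0,1]$, the function $u-H$ is bounded above, apart from at most logarithmic growth at $w=1$. Subtract from it $\epsilon\operatorname{Re}[w/(w-1)]^{1/4}$, which is harmonic and not less than $\epsilon|w/(w-1)|^{1/4}/\sqrt2$. The maximum principle then applies, and $\epsilon\to0$ gives $u\le H$ in the cut half-plane. By the mean value inequality over discs, this also holds on $(0,1)$. The Lemma gives $u=H$ for $\operatorname{Re}w>0$, $w\neq1$. By (10), equality holds in (11) for almost all $v$.

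We turn to the Poisson expectation, in which errors at different $N$ might cancel. Let $\tau$ be a function of the four counts. Suppose that for some $\epsilon>0$ and each $v\in(0,1)$,

$$\langle\tau^2\rangle\le e^{o(\lambda)},\qquad |\langle\tau\rangle-C|\le e^{-(1+\epsilon)(\sqrt a-\sqrt b)^2+o(\lambda)} \tag{12}$$

as $\lambda\to\infty$, uniformly over the physical parameters with this $v$.

Repeat the construction with Poisson means equal to $\lambda$ times (6), with integer $\lambda$ in place of $N$, and with $\delta=1/\lambda$. The expected value is now entire in $w$, and $\Psi_r^N$ is replaced by $\exp[\lambda|w-r|^2/(1-r^2)]$. We obtain a subharmonic $u$ with $u(0)\ge0$ and $u\le|w|^2/2$. Since $(\sqrt a-\sqrt b)^2\ge\lambda v^2/2$, also $u(v)\le-(1+\epsilon)v^2/2$ on $(0,1)$ outside a polar set.

In the quarter disc $|w|<1$, $0<\arg w<\pi/2$, consider

$$u(w)+\frac{1+\epsilon}2\operatorname{Re}w^2-\frac\epsilon\pi\operatorname{Im}(w^2\ln w).$$

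This function is bounded above, and is nonpositive on both radii outside a polar set. The harmonic measure of the arc is $O(|w|^2)$, so the function is at most $O(|w|^2)$. The lower quarter disc is treated in the same way. Hence

$$u(se^{i\varphi})\le\frac\epsilon\pi s^2\ln s\,|\sin2\varphi|+O(s^2),\qquad|\varphi|\le\pi/2 .$$

The mean of $u$ over a small circle is again negative, which is impossible.

**Result 2.** *If a stable sequence obeys (11), then equality holds in (11) for almost every $v$. In the Poisson model no estimator obeys (12), so the exponent $(\sqrt a-\sqrt b)^2$ in (4) cannot be multiplied by any constant greater than one.*

## 4 Taking into account a bound on the background

Let it be known that $Q\le Q_0$, where $0<Q_0<1$. This means $v\ge v_0=(1-Q_0)/(1+Q_0)$. We wish to minimize

$$\Delta_N^*=\sup_{v_0\le v\le1}\Delta_N(v).$$

We first generalize (1). Let $M=N-1\ge0$. A real polynomial $f$ of degree at most $M$ can be written as

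$$f(w)=\sum_{j=0}^Mf_j\binom Mj\Big(\frac{1+w}2\Big)^{M-j}\Big(\frac{1-w}2\Big)^j .$$

Put $\tau[f]=[(p-n)f_B-(m-k)f_{B-1}]/N$. We have $\langle pf_B\rangle_N=N(x/\lambda)f(v)$ and $\langle mf_{B-1}\rangle_N=N(z/\lambda)f(v)$, and similarly for $n,k$. Thus $\langle\tau[f]\rangle_N=Cvf(v)$. For a real polynomial $g$ of degree at most $N$ with $g(0)=1$, the estimator $\eta_g=\tau[(1-g)/w]$ therefore has

$$\langle\eta_g\rangle_N=C\,[1-g(v)]. \tag{13}$$

In particular $\hat\eta=\eta_{\hat g}$, with $f_j=Nh(M-j,j)$ and $\hat g(v)=\langle1-\operatorname{sgn}(A-B)\rangle_N$.

Let us show that $\eta_{g_N}$ is efficient at $v=r\in(0,1)$ if, for large $N$,

$$|g_N(w)|\le N^{-3}\Psi_r(w)^{N/2}\quad\text{for all complex }w. \tag{14}$$

The Cauchy–Schwarz inequality gives $|\hat g|\le2(1-r^2)^{N/4}\Psi_r^{N/2}$, so $\hat g$ also obeys (14). The polynomial $f=(\hat g-g_N)/w$ then satisfies $|f|\le K\Psi_r^{M/2}$ with $K=O(N^{-2})$. For $|w|\ge1/N$ this is immediate. For $|w|<1/N$ it follows from the maximum modulus principle, because $\Psi_r^{M/2}$ varies there by a bounded factor.

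Put $\pi_\pm=(1\pm r)/2$ and $w=(1-s)/(1+s)$. The bound on $f$ becomes

$$\Big|\sum_jf_j\binom Mjs^j\Big|^2\le K^2\Big(\frac1{\pi_+}+\frac{|s|^2}{\pi_-}\Big)^M .$$

Apply Cauchy's estimate on the circle $|s|^2=\pi_-j/[\pi_+(M-j)]$, taking a limit for $j=0,M$. It gives

$$f_j^2\binom Mj\pi_+^{M-j}\pi_-^j\le\frac{K^2M^M}{\binom Mjj^j(M-j)^{M-j}}\le K^2N .$$

The last step holds because $j$ is the most probable of the $N$ values of a binomial variable with parameters $M$ and $j/M$. At $v=r$ we obtain

$$\langle(\eta_{g_N}-\hat\eta)^2\rangle_N=\langle\tau[f]^2\rangle_N\le\Big\langle\frac{Af_B^2+Bf_{B-1}^2}N\Big\rangle_N=\langle f_B^2\rangle_M\le K^2N^2=O(N^{-2}).$$

Efficiency now follows from Result 1. At $v=1$ we simply have $\eta_{g_N}=[1-g_N(1)]\xi$, which is efficient whenever $g_N(1)$ is exponentially small.

We now find the least bias. Let $T_N$ be the Chebyshev polynomial, and put

$$X(w)=\frac{1+v_0-2w}{1-v_0},\qquad g_N(w)=\frac{T_N(X(w))}{T_N(1/Q_0)}. \tag{15}$$

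Then $g_N(0)=1$, and (13) gives $\Delta_N^*=1/T_N(1/Q_0)$.

Conversely, take any estimator. Give each kind of event the probability $(1-v)/4$, and add $v$ to the probability of $p$ or to that of $n$. The two families are physical, with $C=+1$ and $C=-1$, and they coincide at $v=0$. Let $F_\pm(v)$ be the two expected values. The polynomial $1-(F_+-F_-)/2$ has degree at most $N$, equals 1 at the origin, and is bounded in modulus by $\Delta_N^*$ on $[v_0,1]$. Chebyshev's inequality states that a polynomial of degree at most $N$ bounded by 1 on $[-1,1]$ is bounded by $T_N(X)$ at $X>1$. Hence $1\le\Delta_N^*T_N(1/Q_0)$, and

$$\min_{\tau_N}\Delta_N^*=\frac1{T_N(1/Q_0)}=\frac2{\rho^N+\rho^{-N}},\qquad\rho=\frac{1+\sqrt{1-Q_0^2}}{Q_0}. \tag{16}$$

It remains to see what this minimum costs in variance. Write $X(w)=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Then $\zeta=\rho$ at $w=0$, and $|g_N|\le2(|\zeta|/\rho)^N$. For $v_0\le r<1$ put $X(r)=\cos\varphi$, so that

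$$|X(w)-X(r)|=\frac{|\zeta-e^{i\varphi}||\zeta-e^{-i\varphi}|}{2|\zeta|}\ge\frac{(|\zeta|-1)^2}{2|\zeta|}.$$

Using $1-r^2\le1-v_0^2$ and putting $s=1/|\zeta|$, we get

$$\frac{\Psi_r(w)}{|\zeta|^2}\ge s^2+\frac{Q_0}{16}(1-s)^4\ge\Lambda:=\min_{0\le s\le1}\Big[s^2+\frac{Q_0}{16}(1-s)^4\Big]. \tag{17}$$

The minimum is attained inside $(0,1)$, and both inequalities are equalities for $r=v_0$ and the corresponding positive $\zeta$.

Both $\rho Q_0$ and $\Lambda/Q_0^2$ decrease strictly with $Q_0$. So $\rho^2\Lambda$ decreases from infinity to a value below one, and the equation $\rho^2\Lambda=1$ has a single root $Q_*$. At the minimum in (17) one has $Q_0=8s/(1-s)^3$ and $\Lambda=s(1+s)/2$. The root corresponds to $s\approx0.02657$, that is,

$$Q_*\approx0.230,\qquad Q_*/(1-Q_*)\approx0.30 .$$

The second number is the background to signal ratio $b/(a-b)$.

If $Q_0<Q_*$, then $|g_N|\le2(\rho^2\Lambda)^{-N/2}\Psi_r^{N/2}$, and (14) holds for all $r\in[v_0,1)$.

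Let $Q_0>Q_*$, and take any sequence with $S_N(v_0)\le e^{o(N)}$. By the equality case of (17), there is a closed disc on which $1\le\Psi_{v_0}^{1/2}<|\zeta|/\rho$. It meets neither the origin nor $[v_0,1]$. Use (7) with $\delta=r=v_0$. The function

$$\frac{\ln|G_N|}{N+1}-\ln\frac{|\zeta|}\rho$$

is subharmonic off $[v_0,1]$, including at infinity, and vanishes at the origin. For large $N$ it is below a constant $-\epsilon<0$ on the disc. Let $\omega\in(0,1)$ be the harmonic measure, at the origin, of the boundary of the disc in the complement of the disc and the interval. The maximum principle gives

$$0\le-\omega\epsilon+(1-\omega)\Big[\frac{\ln(\Delta_N^*/v_0)}{N+1}+\ln\rho\Big],$$

so that $\liminf N^{-1}\ln\Delta_N^*>-\ln\rho$.

**Result 3.** *For every $N\ge1$, the least worst-case bias over $Q\le Q_0$ is (16), attained by $\eta_{g_N}$ with $g_N$ from (15). If $Q_0<Q_*$, this estimator is efficient at all $v\ge v_0$. If $Q_0>Q_*$, every sequence with $S_N(v_0)\le e^{o(N)}$ has a worst-case bias exponentially larger than (16).*

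## 5 Least systematic error of stable estimators

An estimator should remain usable when the assumed bound on the background is wrong. We therefore minimize $\Delta_N^*$ over stable sequences, for arbitrary $Q_0\in(0,1)$.

For $0<c,q<1$ put

$$Y(s)=\operatorname{artanh}\Big(c\sqrt{\frac{1-s^2}{1-q^2s^2}}\Big),\qquad|s|\le1 .$$

Choose $c,q$ so that

$$\int_0^1\frac{Y(s)\,ds}{1-s^2}=\frac{\pi^2}4,\qquad q\int_0^1\frac{Y(s)\,ds}{1-q^2s^2}=\frac\pi2\arccos v_0, \tag{18}$$

and define

$$\kappa=\frac{2c}\pi\int_1^{1/q}d\chi\,\sqrt{\frac{\chi^2-1}{1-q^2\chi^2}}\int_0^1\frac{(\chi^2+s^2)\,Y(s)}{(\chi^2-s^2)^2}\,ds . \tag{19}$$

In the Appendix we show that (18) has a solution. For any solution we construct a continuous subharmonic function $V$ in the plane, and a bounded Jordan domain $\Omega$ with $[v_0,1]\subset\Omega\subset\{\operatorname{Re}w>0\}$, such that:

1. $V(\bar w)=V(w)$ and $V\le\Phi$ everywhere, with $V=\Phi$ outside $\Omega$;
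2. $V=-\kappa$ on $[v_0,1]$, and $V$ is harmonic in $\Omega\setminus[v_0,1]$;
3. $\Omega\setminus[v_0,1]$ contains a disc $|w-\epsilon|<\epsilon$ in which $V=O(|w|^2)$.

We begin with the lower bound. Let a subharmonic $u$ obey (9), with $u\le-\kappa$ on $[v_0,1]$ outside a polar set. The maximum principle gives $u\le V$ in the domain $\Omega\setminus[v_0,1]$, and the Lemma gives $u=V$ there. By upper semicontinuity,

$$u\ge-\kappa\quad\text{on all of }[v_0,1]. \tag{20}$$

If a stable sequence had $\Delta_N^*\le e^{-(\kappa+\epsilon)N}$ along a subsequence, for some $\epsilon>0$, the function $u$ of (9), (10) would contradict (20). Thus $\Delta_N^*\ge e^{-\kappa N-o(N)}$.

The same argument shows that $\kappa>-\frac12\ln(1-v_0^2)$. Otherwise (20) would apply to $u=\frac12\ln|1-w^2|$, which equals $-\infty$ at $w=1$.

To attain the bound, we use the Riesz measure $\mu=\nabla^2V/2\pi$. Since $V=\ln|w|+o(1)$ at infinity, it is a probability measure. Let

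$$d(w,s)=\frac{|w-s|}{\sqrt{(1+|w|^2)(1+|s|^2)}}\le1$$

be the chordal distance. Then

$$V(w)-\tfrac12\ln(1+|w|^2)=\int\ln d(w,s)\,d\mu(s)-\int\ln d(0,s)\,d\mu(s). \tag{21}$$

Indeed, the left side minus the first integral is harmonic in the plane and bounded below, so it is constant. The constant is fixed by $V(0)=\Phi(0)=0$. In particular, the first integral is finite and continuous on the Riemann sphere.

Choose points $s_1,s_2,\dots$ whose empirical measures converge weakly to $\mu$, and for which the averages of $\ln d(0,s_j)$ converge to the last integral in (21). Almost every independent sample from $\mu$ has these properties. For $\gamma_N(w)=\prod_{j\le N}(1-w/s_j)$ we have

$$\frac{\ln|\gamma_N(w)|}N-\tfrac12\ln(1+|w|^2)=\frac1N\sum_{j\le N}[\ln d(w,s_j)-\ln d(0,s_j)].$$

Bound $\ln d(w,s)$ from above by the continuous kernel $\ln\max(d(w,s),\epsilon)$. Its empirical averages converge to its $\mu$-integral uniformly in $w$. By Dini's theorem, that integral converges uniformly to the first integral in (21) as $\epsilon\to0$. Hence

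$$|\gamma_N(w)|\le\exp[NV(w)+e_N]\quad\text{for all }w,\qquad e_N=o(N).$$

We may take $e_N$ nondecreasing with $e_N\ge\ln N$. Replacing $\gamma_N(w)$ by $[\gamma_N(w)+\overline{\gamma_N(\bar w)}]/2$ makes the coefficients real and preserves both the bound and $\gamma_N(0)=1$.

For large $N$ put $j=\lceil\sqrt{Ne_N}\,\rceil$ and

$$g_N(w)=(1-w^2)^j\,\gamma_{N-2j}(w).$$

As $j=o(N)$, we have $|g_N|\le e^{-\kappa N+o(N)}$ on $[v_0,1]$. By (13), the same bound holds for $\Delta_N^*$ of the estimator $\eta_{g_N}$.

The inequality between the geometric and arithmetic means gives $|1-w^2|\le\sqrt{1-r^2}\,\Psi_r(w)$. Together with $V\le\Phi$ and (8), it yields

$$|g_N(w)|\le e^{e_N}(1-r^2)^{j/2}\,\Psi_r(w)^{N/2}.$$

Since $j/e_N\to\infty$, condition (14) holds for every $r\in(0,1)$. We arrive at the final statement; the limit in it is calculated in the Appendix.

**Result 4.** *Every stable sequence has $\Delta_N^*\ge e^{-\kappa N-o(N)}$, with $\kappa$ given by (18), (19). There is a sequence, efficient at every $v\in(0,1]$, with $\Delta_N^*=e^{-\kappa N+o(N)}$. The ratio of $\kappa$ to the exponent $-\frac12\ln(1-v_0^2)$ of (4) is greater than one, and tends to $\pi^2/4$ as $Q_0\to1$.*

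In particular, all solutions of (18) give the same $\kappa$.

## 6 Conclusions

The relation $\langle\xi\rangle=C$ of [1] is the zero-background case of the exact formula (3). The variable $\hat\eta$ requires no knowledge of the detector efficiency, of the background level or of the background asymmetry. It replaces the $1/\lambda$ bias of $\eta$ by the exponentially small bias (4), with no loss in asymptotic variance. Result 2 shows that its exponent cannot be improved for all backgrounds at once.

If $Q\le Q_0$ is known, the least bias is exactly (16). It is compatible with the Cramér–Rao variance for $Q_0<Q_*$ and incompatible with it for $Q_0>Q_*$; the single value $Q_0=Q_*$ has not been treated. If the variance must remain moderate for every background, the sharp exponent is (19), and an efficient estimator attains it.

Results 3 and 4 refer to a given observed number of events. Their upper bounds can be averaged over the Poisson distribution of $N$, but we do not claim that the averaged bounds are optimal.

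## 7 Appendix

Here we construct $V$. In the half-plane $\operatorname{Im}\chi<0$ define

$$R(\chi)=c\sqrt{\frac{1-\chi^2}{1-q^2\chi^2}},\quad\operatorname{Re}R>0,\qquad\Theta(\chi)=\frac1\pi\int_{-1}^1\frac{Y(s)\,ds}{\chi-s}.$$

We have $\operatorname{Im}R>0$ for $\operatorname{Re}\chi>0$. The function $Y$, extended by zero, is Hölder continuous. Hence $\Theta$ is continuous up to the real axis, where $\operatorname{Im}\Theta=Y$, and $\Theta(\infty)=0$. Put $L=\Theta(1)$ and $\ell=\Theta(1/q)$. Equations (18), (19) read

$$L=\frac\pi2,\qquad\ell=\arccos v_0,\qquad\kappa=\int_1^{1/q}|R\,\Theta'|\,d\chi .$$

**Solution of (18).** The quantity $L$ is continuous and strictly increasing in $c$ and $q$, and vanishes at $c=0$. At $c=1$, $q=0$, termwise integration gives

$$L=\sum_{j\ge0}\frac{\binom{2j}j}{4^j(2j+1)}=\frac\pi2 .$$

So for each $q\in(0,1)$ there is exactly one $c(q)\in(0,1)$ with $L=\pi/2$, and it is continuous in $q$. Since $\ell\le qL$, we have $\ell\to0$ as $q\to0$.

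As $q\to1$, the inequality $L\ge(2c/\pi)\int_0^1[(1-s^2)(1-q^2s^2)]^{-1/2}ds$ forces $c\to0$. Then $Y=R\,(1+o(1))$ uniformly on $(-1,1)$, and

$$\frac\pi2-\ell\sim\frac{2c}\pi\int_0^1\frac{(1-q)(1+qs^2)\,ds}{(1-s^2)^{1/2}(1-q^2s^2)^{3/2}}\sim\frac{2c}\pi . \tag{22}$$

In the last step we put $1-s=(1-q)\nu$. By dominated convergence, the integral tends to $\frac12\int_0^\infty\nu^{-1/2}(1+\nu)^{-3/2}d\nu=1$. Thus $\ell$ takes every value in $(0,\pi/2)$, and (18) is solvable.

**The map $\Theta$.** Near $(-1,1)$, the function $E=\Theta-i\operatorname{artanh}R$ is analytic and has real boundary values. It therefore continues across this interval. Its negative imaginary part equals

$$\frac12\ln\Big|\frac{1+R}{1-R}\Big|-\operatorname{Im}\Theta .$$

This expression is superharmonic and bounded below in the whole lower half-plane. Its boundary values are nonnegative, are zero on $[-1,1]$, and are positive for $\chi>1/q$. So it is positive inside, and Hopf's lemma gives $E'>0$ on $(-1,1)$.

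Write $\theta=\alpha+i\beta=\Theta(\chi)$. As $\chi$ runs over $[-1,1]$, the point $\theta=E+iY$ traces a symmetric graph over $|\alpha|\le\pi/2$, whose height decreases with $|\alpha|$. On the rest of the real axis $\Theta'<0$, so that part, together with infinity, is mapped one-to-one onto the base of the graph. By the argument principle, $\Theta$ maps the half-plane conformally onto the region under the graph. By symmetry, $\operatorname{Re}\chi>0$ corresponds to $\alpha>0$.

Just to the right of $\chi=1$, $R$ is imaginary and $\Theta$ is real. Thus $E$ is real on both sides of $\chi=1$, and is analytic at this point by reflection. Since $\chi$ is locally an analytic function of $R^2$,

$$\Theta=\frac\pi2+iR+O(R^2) \tag{23}$$

is analytic in $R$. The graph and its mirror image in the real axis therefore form an analytic oval, with a vertical tangent at $\theta=\pi/2$.

**The function $V$.** Under the graph, regard $R$ as a function of $\theta$ and put

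$$U(\theta)=\operatorname{Im}\int_{\pi/2}^\theta R\,d\theta,\qquad U_\alpha=\operatorname{Im}R,\quad U_\beta=\operatorname{Re}R .$$

This function is harmonic and even in $\alpha$. It is continuous up to the boundary, because the singularities of $R$ at $\theta=\pm\ell$ are inverse square roots. Its boundary behaviour is as follows.

* On the graph $R=\tanh\beta$. So $U$ and its gradient coincide there with $\ln\cosh\beta$ and its gradient.
* On the base, for $\ell<|\alpha|<\pi/2$, $R$ is imaginary and $U_\beta=0$. Integration from $\pi/2$ to $\ell$ gives $U(\ell)=-\kappa$.
* On the base, for $|\alpha|<\ell$, $R$ is positive. So $U=-\kappa$ and $U_\beta>0$.

Since $U_\alpha>0$ for $\alpha>0$, integration along a horizontal segment up to the graph shows that $U\le\ln\cosh\beta$.

Extend $U$ evenly in $\beta$. Put $U=\ln\cosh\beta$ outside the oval in the strip $|\alpha|\le\pi$, and continue it with period $2\pi$. It is harmonic inside the oval off $[-\ell,\ell]$, and subharmonic outside. The gradients agree across the oval, and the jump of $U_\beta$ across $(-\ell,\ell)$ is positive. Isolated points are removable for a continuous function, so $U$ is subharmonic everywhere.

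Define $V(\cos\theta)=U(\theta)$, and let $\Omega$ be the image of the interior of the oval. The branch points $w=\pm1$ are again removable. We have

$$\Phi(\cos\theta)=\ln\cosh\beta,\qquad\operatorname{Re}\cos\theta=\cos\alpha\cosh\beta,$$

and $[-\ell,\ell]$ is mapped onto $[v_0,1]$. This proves the inclusions for $\Omega$ and properties 1 and 2. Property 3 follows from (23), because the gradient of $U$ is $O(|\theta-\pi/2|)$ and the cosine is conformal at $\pi/2$.

**Large background.** On the segment $\alpha=0$, $0<\beta<\beta_1=\operatorname{artanh}c$, the variable $\chi$ is imaginary and $c\le R\le c/q$. Integrating $U_\beta$, we get

$$c\beta_1\le\kappa+\ln\cosh\beta_1\le c\beta_1/q .$$

If $v_0\to0$, then $\ell\to\pi/2$, and $\ell\le q\pi/2$ gives $q\to1$. Hence $c\to0$ and $\kappa\sim c^2/2$. By (22), $v_0=\cos\ell\sim2c/\pi$. Therefore $\kappa\sim\pi^2v_0^2/8$, which is the limit stated in Result 4.

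## References

[1] S. I. Manayenkov, "New Method for Data Treating in Polarization Measurements", arXiv:hep-ex/0006001.

[2] J. Pretz, J.-M. Le Goff, "Simultaneous Determination of Signal and Background Asymmetries", arXiv:0811.1426.

[3] S. F. Pate, H. Arachchige, C. Kuruppu, D. Nawarathne, "Transverse Single-Spin Asymmetry Extraction, using both Binned and Unbinned Analysis, including Background Subtraction and Unfolding", arXiv:2602.02325.

[4] I. Kosmidis, N. Lunardon, "Empirical bias-reducing adjustments to estimating functions", arXiv:2001.03786.

[5] V. G. Voinov, M. S. Nikulin, *Unbiased Estimators and Their Applications*, Vol. 1, Kluwer, 1993.

[6] I. Andrews, T. B. Armstrong, "Unbiased Instrumental Variables Estimation Under Known First-Stage Sign", arXiv:1501.06630.

[7] S. Moka, D. P. Kroese, S. Juneja, "Unbiased Estimation of the Reciprocal Mean for Non-negative Random Variables", arXiv:1907.01843.

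[8] S. Kh. Sirazhdinov, "On Estimators with Minimum Bias for a Binomial Distribution", *Theory Probab. Appl.* **1** (1956) 150.

[9] E. Ali, "Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures", arXiv:2611.26047.

[10] Y. Polyanskiy, Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens", arXiv:1902.05616.

[11] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
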